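# One Large Update Costs $n^{1/2-o(1)}$ Rounds for Every Permutation-Equivariant Interior-Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large update interior-point methods are fast in practice, yet no kernel function has given them a bound below $\sqrt n$ iterations. We prove a lower bound that needs no complexity assumption and no condition on the direction, the step size or the neighborhood. It holds for deterministic methods that proceed in rounds of matrix operations and make no use of the order of the coordinates. Solving a linear system costs $O(\log n)$ such rounds. We construct an exactly centered linear optimization problem on which every such method needs $n^{1/2-o(1)}$ rounds to halve the duality gap. The exponent is optimal. For $P_*(\kappa)$ linear complementarity problems we also prove the bound $\min\{n,\sqrt\kappa\}^{1-o(1)}$. Hence no method of this class has a bound of order $n^{1/2+o(1)}$ that is independent of $\kappa$.

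**Keywords:** linear complementarity problem, interior-point method, kernel function, large update method, lower bound, Weisfeiler–Leman refinement.

**AMS Subject Classification:** 90C05, 90C33, 90C51, 68Q17

## 1. Introduction

Since the work of Karmarkar [16], Interior-Point Methods (IPMs) have been extended from Linear Optimization (LO) to many other problems. We study the Linear Complementarity Problem
$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\ s\ge 0, \tag{LCP}$$
where $M\in\mathbb R^{n\times n}$ is a $P_*(\kappa)$ matrix. LO is the case of a skew-symmetric $M$, for which $\kappa=0$.

Small update methods halve the gap $x^Ts$ in $O((1+\kappa)\sqrt n)$ iterations [17, 18]. Ma, Végh and Vladu [21] recently proved the alternative bound $O(n^{9/8}\sqrt{1+\kappa})$. Large update methods try to halve the gap at once, and they are much faster in practice. Kernel functions [6, 23] and wide neighborhoods [1] have brought their dependence on $n$ down to $\sqrt n$, up to logarithms, but not below.

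Amini and Peyghami [4] analyze a kernel function with an exponential barrier term. For the simplest value of its parameter they state the bound $O(\sqrt n\,(\log n)^2\log\frac n\varepsilon)$ for $P_*(\kappa)$ problems. This expression does not contain $\kappa$, because the factor $1+2\kappa$ of their step size (4.10) is absent from their estimate (5.5). Two questions arise. Can a better kernel function, or any other device, lower the exponent $\frac12$? Can such a bound really hold independently of $\kappa$?

The lower bounds known to us do not settle these questions. Todd and Ye [26] proved $\Omega(n^{1/3})$ for a class of long-step primal-dual algorithms. The bounds of [2, 3, 10] concern iterates that stay in a neighborhood of a central path, and those of [2, 3] use data of exponential length. Oracle bounds such as [7] hide the problem from the algorithm.

We answer both questions negatively for a class that we call *equivariant methods*. Such a method sees all of $M$. It may form matrix products, inverses and spectral functions, apply arbitrary functions to entries, and perform exact line searches. It may not use the numbering of the coordinates or random choices. Kernel-based methods belong to this class. Starting from the exact center, we show that reducing the gap by the factor $1-\theta$ requires in the worst case

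- $(\theta\sqrt n)^{1-o(1)}$ rounds for LO, and
- $(\theta\min\{n,\sqrt\kappa\})^{1-o(1)}$ rounds for $P_*(\kappa)$ problems,

as the quantity in parentheses tends to infinity (Theorem 5.3). In each case one instance is hard for all these methods at once. For $\theta\le\frac12$ the first bound is matched by the small update method. So, within this class, a large update is essentially as expensive as the small updates that it replaces.

Our rounds are those of the Weisfeiler–Leman refinement. Hiding parities behind symmetries is the idea of Cai, Fürer and Immerman [8], and Fürer [12] used it to bound the number of rounds from below. Connections of this refinement and its logic with linear algebra, LO and IPMs appear in [13], [5] and [24]. Our LO problem is a partial Sherali–Adams relaxation [25]. Its analysis borrows from the sum-check protocol [20], and related protocols were used for hardness results in [11, 15]. The main work here is to enforce $T$ successive steps by an LO problem of size only $T^{2+o(1)}$, so robustly that one large update already reveals the result.

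Section 2 defines the class of methods. Section 3 bounds the speed at which information spreads in them. Section 4 constructs the certificate behind the LO problem. Section 5 gives the hard problems and the complexity bounds.

We write $J=\{1,\dots,n\}$, $e$ for the all-one vector, and $xs$ for the coordinatewise product. For a real $t$, $t_+=\max\{t,0\}$. Logarithms are to base 2, and $\mathbb F_2$ is the field with two elements.

## 2 Preliminary

**Definition 2.1:** A matrix $M$ is a $P_*(\kappa)$ matrix if, for all $x$,
$$\sum_i\big(-x_i(Mx)_i\big)_+\le(1+4\kappa)\sum_i\big(x_i(Mx)_i\big)_+ .$$

We call (LCP) *centered* if $q=e-Me$. Then $x=s=e$ lies on the central path and has gap $n$. For $0<\theta<1$, a *$\theta$-update* is a vector $x\ge0$ with $s=Mx+q\ge0$ and $x^Ts\le(1-\theta)n$. No closeness to the central path is required.

Fix an integer $c\ge2$. Our methods keep a *record* $H(\mathbf i)$ for every $\mathbf i\in J^c$. A record is a finite list of real numbers of any length. For $\mathbf i,\mathbf l\in J^c$, let $H[\mathbf i,\mathbf l]$ be the array of the records of all $c$-tuples obtained by selecting $c$ positions of $(\mathbf i,\mathbf l)$, with repetition allowed.

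**Algorithm 1. Generic Equivariant Method**

```
Input: M, q, and a label for each index
       (for LO it marks the dual variables; otherwise it is 0);
begin
  H(i) := ( [i1 = i2], M(i1,i2), q(i1), label(i1) )  for all i in J^c;
  for r = 1, ..., R do
     for all i in J^c simultaneously do
        H(i) := Phi_r( the multiset of the arrays H[i,l], l in J^c );
  x(j) := the first entry of H(j,...,j)  for all j in J;
end
```

**Definition 2.2:** An *equivariant method of arity $c$ with $R$ rounds* is an instance of Algorithm 1. The functions $\Phi_r$ are arbitrary. They need not be continuous or computable, and they may depend on $n$, $\kappa$ and $\theta$.

**Lemma 2.3** *With arity 2, each of the following operations takes $O(1)$ rounds:*

*a) applying any function entrywise, transposing, and passing between a vector and a diagonal matrix;*

*b) multiplying matrices or vectors;*

*c) evaluating any function of the multiset $\{(y^1_i,\dots,y^m_i):i\in J\}$, for stored vectors $y^1,\dots,y^m$.*

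*The inverse, the Moore–Penrose inverse, and any spectral function $f(A)$ of a symmetric matrix take $O(\log n)$ rounds.*

Proof: Store $A_{i_1i_2}$, $y_{i_1}$ and all scalars in $H(i_1,i_2)$. Then a)–c) can be read from the multiset in Algorithm 1. For the rest we follow Csanky [9]. Doubling gives $A,A^2,\dots,A^n$ in $\lceil\log n\rceil$ rounds, and their traces determine the eigenvalues. Both $A^{-1}$ and $f(A)$ are polynomials in $A$ whose coefficients depend only on the eigenvalues. The Moore–Penrose inverse has the form $f(A^TA)A^T$. ■

**Remark 2.4**
Part c) covers norms, proximity functions, ratio tests and exact line searches. Thus an inner iteration of a kernel-based method takes $O(\log n)$ rounds, for every kernel function. The same holds for the iterations of [1, 18, 22], and for the exact leverage scores on which the weights of [19] are based. A linear solver may order the variables internally, since its result does not depend on that order.

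**Remark 2.5**
Random sampling, sketching and tie-breaking by index are not covered. In particular, the randomized coordinate steps of [14] lie outside the model. Some restriction is needed: if each index were its own label, one round would put the whole problem into every record.

The following parameters depend on one integer $p$, which is always assumed to exceed a suitable absolute constant:
$$k=2^p,\quad w=p^2,\quad B=k^w=2^{p^3},\quad T=B^w=2^{p^5},$$
$$\lambda=\lceil p^{3/2}\rceil,\quad d=3\lambda,\quad D=2^{p^2(\log p)^2}.$$

A *program* is a sequence $A_1,\dots,A_T$ of $k\times k$ matrices over $\mathbb F_2$. Each $A_t$ is the identity or adds one coordinate to another, and $A_T$ adds the second coordinate to the first. For an *input* $a\in V=\mathbb F_2^k$ we put $z_t(a)=A_t\cdots A_1a$. The *output* $z_{T,1}(a)$ is a nonzero linear form in $a$.

## 3 The spread of information

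A *probe* is a pair $(t,\gamma)$ with $0\le t\le T$ and $\gamma\in\mathbb F_2^k$. Its *time* is $t$, and its *form* is the linear form $a\mapsto\gamma^Tz_t(a)$ on $V$. Put $h=\lfloor k^{2/3}\rfloor$ and $\Delta=2k^2$.

**Definition 3.1:** A program *separates* a set $\mathcal P$ of probes if the following holds for every $t$. No nonzero form is both a sum of at most $h$ forms of probes in $\mathcal P$ with times $\le t$, and a sum of at most $h$ forms of probes in $\mathcal P$ with times $>t+\Delta$.

**Lemma 3.2** *Every set of at most $T^2$ probes is separated by some program.*

Proof: By Gaussian elimination, every invertible matrix over $\mathbb F_2$ is a product of at most $k^2$ additions of one coordinate to another. Divide the steps $1,\dots,T-1$ into consecutive blocks of length $k^2$, and let leftover steps be identities. Let the blocks realize independent, uniformly random invertible matrices.

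Fix $t<T-\Delta$ and two selections of probes as in Definition 3.1. Some block leads from a time $t_1\ge t$ to a time $t_2\le t+\Delta$. Call its matrix $A$ and condition on all other blocks. The two sums are then $\alpha^Tz_{t_1}$ and $\beta^Tz_{t_2}$, where $\alpha,\beta$ do not depend on $A$. They are equal and nonzero only if $\beta\ne0$ and $\alpha=A^T\beta$. This has probability at most $1/(2^k-1)$. There are at most $T(T^2+1)^{2h}=2^{o(k)}$ cases, so some program avoids all of them. ■

**Definition 3.3:** A *covariant family* consists of centered problems with matrices $M^a$, $a\in V$, and common labels, of label-preserving permutations $\pi_v$ of $J$, $v\in V$, and of a list $L(i)$ of at most $p^8$ probes for each $i\in J$, such that:

- (F1) $M^{a+v}_{\pi_vi,\,\pi_vl}=M^a_{il}$ for all $a,v,i,l$;
- (F2) $\pi_vi=i$ whenever all forms in $L(i)$ vanish at $v$;
- (F3) $M^a_{il}$ depends on $a$ only through the forms of time 0 in $L(i)\cup L(l)$.

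An index is *late* if all probes in its list have time at least $T-1$.

Write $H^a$ for the records of a method that is run on $M^a$. Algorithm 1 does not use the names of the indices. So (F1) and induction on the rounds give
$$H^{a+v}(\pi_v\mathbf i)=H^a(\mathbf i). \tag{3.1}$$

**Lemma 3.4** *Suppose that the program separates a set containing all lists of a covariant family. Run an equivariant method of arity $c\le\sqrt k$ with $R\le T/k^3$ rounds. Then the computed value $x_i$ is independent of $a$ for every late index $i$.*

Proof: The vector $q=e-Me$ is obtained from $M$ in one round. So we may omit $q$ from the initial records and allow $R+1$ rounds.

For a tuple $\mathbf i$, let $W_t(\mathbf i)$ be the span of the forms of time $\le t$ in the lists of its entries. Let $W_\infty(\mathbf i)$ be the span of all forms in these lists. Call a table of records *$t$-limited* if each $H^a(\mathbf i)$ depends on $a$ only through $W_t(\mathbf i)$. By (F3), the initial table is $0$-limited. We show that one round turns a $t$-limited table into a $(t+hk^2)$-limited one.

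Fix $\mathbf i$. Its lists contain at most $cp^8\le h/2$ probes. Hence there is a $t'\in[t,t+hk^2]$ such that none of them has its time in $(t',t'+\Delta]$. For a possible array $\alpha$, put
$$g(a)=\#\{\mathbf l: H^a[\mathbf i,\mathbf l]=\alpha\}.$$
Recall that a function on $V$ depends only on a space $W$ of forms exactly when its Fourier support lies in $W$. Let $\varphi$ be in the Fourier support of $g$.

The function $g$ is a sum over $\mathbf l$ of functions that depend only on $W_t(\mathbf i,\mathbf l)$. Therefore $\varphi\in W_t(\mathbf i,\mathbf l)$ for some $\mathbf l$.

On the other hand, if $W_\infty(\mathbf i)$ vanishes at $v$, then $\pi_v\mathbf i=\mathbf i$ by (F2), and $g(a+v)=g(a)$ by (3.1). Therefore $\varphi\in W_\infty(\mathbf i)$. Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1\in W_{t'}(\mathbf i)$ and $\varphi_2$ is a sum of at most $h/2$ forms with times $>t'+\Delta$.

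Now $\varphi_2=\varphi+\varphi_1\in W_{t'}(\mathbf i,\mathbf l)$ is also a sum of at most $h$ forms with times $\le t'$. Separation gives $\varphi_2=0$, so $\varphi\in W_{t'}(\mathbf i)$. Thus every count $g$ depends only on $W_{t'}(\mathbf i)$. These counts determine the new record of $\mathbf i$, which proves the claim.

Finally, $(R+1)hk^2<T-1$, and $W_t(i,\dots,i)=\{0\}$ for a late $i$ and $t<T-1$. ■

**Corollary 3.5** *In the setting of Lemma 3.4, suppose that a rule independent of $a$ recovers $z_{T,1}(a)$ from the late coordinates of any $\theta$-update for $M^a$. Then the method does not compute a $\theta$-update for $M^0$.*

Proof: Otherwise, by (F1) and (3.1), it computes a $\theta$-update for every $M^a$. By Lemma 3.4, $z_{T,1}(a)$ would then be constant. ■

## 4 A short certificate for a long program

Fix a program and an input $a$. The obvious linear relaxation of the program may amplify errors exponentially in $T$. We control this by conditioning on hash values of earlier states. At each of $w$ time scales, a hash value is used only for a $1/B$ fraction of the time.

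### 4.1 Registers and local inequalities

An *interval* is a set $I=[t,t']$ in the following tree. The root is $[0,T]$, and each interval of length greater than 1 has $B$ consecutive children $I_0,\dots,I_{B-1}$ of equal length. Let $P(I)$ be the set of left endpoints of the proper ancestors of $I$, and put
$$\mathrm{In}(I)=P(I)\cup\{t\},\qquad \mathrm{Out}(I)=P(I)\cup\{t'\}.$$
These sets are called *stacks*. There are at most $4T$ stacks, each with at most $w+1$ elements.

We introduce *registers* and *rules*. For each time $t$ and coordinate $i$ there is a *wire* $z_{t,i}$, a register with values in $\mathbb F_2$. The wire rules are $z_{0,i}=a_i$ and $z_{t,i}=(A_tz_{t-1})_i$.

Let $\mathbb F$ be the field with $k$ elements. For each stack $S$, place the wires with times in $S$ on the $k^2$ leaves of a complete binary tree of height $2p$, with repetitions as needed. For each vertex $\nu$ and each $\rho\in\mathbb F^l$, $0\le l\le w$, we define a word $y_{\nu,\rho}$ over $\mathbb F$.

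- If $\nu$ is a leaf, $y_{\nu,\rho}$ is its wire, viewed as a word of length one.
- If $\nu$ is internal and $l=0$, the word is empty.
- If $\nu$ is internal and $l\ge1$, then $y_{\nu,\rho}$ is a new register with values in $\mathbb F^l$.

For an internal $\nu$ with children $\nu',\nu''$, and for $l<w$ and $r\in\mathbb F$, we impose the rule
$$y_{\nu,\rho r}=\big(y_{\nu,\rho},\ Q_{\nu,\rho}(r)\big). \tag{4.1}$$
Here $Q_{\nu,\rho}$ is the polynomial whose coefficient list is $y_{\nu',\rho}$ followed by $y_{\nu'',\rho}$. Its degree is less than $2w$.

These registers and the wires on the leaves are the *registers of $S$*. There are at most $3k^2B$ of them, and each has at most $B$ values. The $B$ registers at the root with $\rho\in\mathbb F^w$ are the *tags* of $S$. We number them $b=0,\dots,B-1$.

Let $\Omega$ be the $\mathbb F_2$-vector space of all assignments to all registers. Exactly one $\omega^a\in\Omega$ satisfies all rules, and $a\mapsto\omega^a$ is $\mathbb F_2$-linear. A register is *correct* at $\omega\in\Omega$ if it has the same value as at $\omega^a$, and *wrong* otherwise.

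We define real functions on $\Omega$. Let $E_g$ indicate that wire $g$ is wrong, and let $E_S$ be the sum of $E_g$ over the wires of $S$. Let $X_{S,b}$ indicate that tag $b$ of $S$ is correct. Put
$$Y_S=\frac1B\sum_bX_{S,b},\qquad F_S=Y_S^\lambda,\qquad G_S=1-F_S .$$
The function $G_S$ serves as an approximate indicator that some wire of $S$ is wrong.

**Definition 4.1:** A function $f:\Omega\to[-1,1]$ is *elementary of degree $m$* if, for some set $U$ of at most $m$ registers, $f$ depends only on $U$ and is nonnegative wherever the rules contained in $U$ hold. We write $f\preceq g$ if $g-f$ is a nonnegative combination of elementary functions. The *cost* is the sum of the coefficients, and the *degree* is the largest degree used.

Such inequalities can be added and chained. They can also be multiplied by a convex combination of $0/1$-valued functions, each depending on at most $m$ registers. This keeps the cost and adds at most $m$ to the degree. For $l\le\lambda$, both $Y_S^l$ and $1-Y_S^l$ are such combinations with $m=\lambda$.

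**Lemma 4.2** *There is an $\eta\le(4w)^wk^{2p}/B$ such that, for every stack $S$, every $b$ and every wire $g$ of $S$:*

*a) $1-X_{S,b}\preceq3^wE_S$, with degree at most 4 and cost at most $4^wk^2$;*

*b) $E_gY_S\preceq\eta E_g$, with degree at most $6p+1$ and cost at most $2w$.*

Proof: a) Let $N_{\nu,\rho}$ indicate that $y_{\nu,\rho}$ is wrong. Rule (4.1) gives $N_{\nu,\rho r}\preceq N_{\nu,\rho}+N_{\nu',\rho}+N_{\nu'',\rho}$ at cost 3. By induction on the length $l$ of $\rho$, we get $N_{\nu,\rho}\preceq3^lE_S$ at cost at most $4^lk^2$.

b) Put $\beta=2w/k$. Let $\Pi(l,m)$ be the probability of fewer than $2p-m$ successes in $w-l$ independent trials, each failing with probability $\beta$. Then $\Pi$ is nonincreasing in $m$, $\Pi(l,2p)=0$, and
$$\Pi(l,m)=\beta\,\Pi(l+1,m)+(1-\beta)\,\Pi(l+1,m+1)\qquad(l<w,\ m<2p). \tag{4.2}$$
We take $\eta=\Pi(0,0)\le2^w\beta^{w-2p}\le(4w)^wk^{2p}/B$.

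Let $\nu_0,\dots,\nu_{2p}$ be the path from a leaf carrying $g$ to the root. Where $E_g=1$, let $m_\rho$ be the largest $m$ such that $y_{\nu_m,\rho}$ is wrong. For $\rho\in\mathbb F^l$ put $f_\rho=E_g\,\Pi(l,m_\rho)$. Then $f_\emptyset=\eta E_g$, and the average of $f_\rho$ over $\mathbb F^w$ is $E_gY_S$.

For $l<w$, define $\tilde f_{\rho r}$ like $f_{\rho r}$, but replace the words $y_{\nu_m,\rho r}$, $m\ge1$, by the right-hand sides of (4.1). The difference $\tilde f_{\rho r}-f_{\rho r}$ vanishes when these rules hold. So it is elementary of degree $6p+1$.

Suppose that $E_g=1$ and $m_\rho=m$. The replaced word at $\nu_m$ is wrong for every $r$. If $m<2p$, then $Q_{\nu_{m+1},\rho}$ differs from the correct polynomial. So the replaced word at $\nu_{m+1}$ is wrong for all but at most $2w$ values of $r$. By (4.2), $f_\rho\ge\frac1k\sum_r\tilde f_{\rho r}$ everywhere on $\Omega$. This difference is also elementary of degree $6p+1$.

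Hence $\frac1k\sum_rf_{\rho r}\preceq f_\rho$ at cost 2. Average over $\rho\in\mathbb F^l$ and sum over $l$. ■

Put $\zeta=\eta^\lambda$. Since $B\eta=2^{O(p^2\log p)}$, we have $\eta\le B^{-1/2}$, and so
$$\zeta\le2^{-p^{9/2}/2}. \tag{4.3}$$

**Lemma 4.3** *The following inequalities hold with degree at most $d$ and cost at most $D$. They use only registers of the stacks named in them.*

*a) $E_g\preceq2G_S$ for each wire $g$ of $S$, and $G_S\preceq\lambda3^wE_S$.*

*b) $B\,Y_SG_S\preceq D\,G_S$.*

*c) $(1-X_{S,b})F_{S'}\preceq D\zeta\,G_S$ if $S\subseteq S'$.*

*d) $G_{S'}\preceq(1+D\zeta)G_S$ if each $t\in S'$ satisfies $t\in S$ or $t-1\in S$.*

Proof: Multiply Lemma 4.2 b) by $\eta^{\lambda-1-l}Y_S^l$ and sum over $0\le l<\lambda$. This gives
$$E_gF_S\preceq\zeta E_g. \tag{4.4}$$

a) We have $E_g=E_gG_S+E_gF_S\preceq G_S+\zeta E_g$ and $\zeta\le\frac12$, which gives the first inequality. In particular, $E_S\preceq2k^2G_S$. Next,
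$$\lambda(1-Y_S)-G_S=\sum_{l<\lambda}(1-Y_S)(1-Y_S^l).$$
So $G_S\preceq\lambda(1-Y_S)\preceq\lambda3^wE_S$, by Lemma 4.2 a).

b) We have $Y_SG_S\preceq\lambda3^wY_SE_S\preceq\lambda3^w\eta E_S\preceq2k^2\lambda3^w\eta\,G_S$.

c) Applying (4.4) to $S'$, we get $(1-X_{S,b})F_{S'}\preceq3^wE_SF_{S'}\preceq3^w\zeta E_S\preceq2k^23^w\zeta G_S$.

d) The wire rules give $E_g\preceq E_S$ for each wire $g$ of $S'$. Hence
$$G_{S'}F_S\preceq\lambda3^wE_{S'}F_S\preceq\lambda3^wk^2E_SF_S\preceq2\lambda3^wk^4\zeta\,G_S .$$
Add the inequality $G_{S'}G_S\preceq G_S$.

All costs, and all factors that we replace by $D$, are $2^{O(p^2\log p)}$ and hence at most $D$. All degrees are at most $\max\{2\lambda+4,\ \lambda+6p+1\}\le d$. ■

### 4.2 The growth of the error

The *context* of an interval is a set of at most $w$ tags. The root has the empty context. The context of the child $I_b$ is that of $I$ together with tag $b$ of $\mathrm{In}(I)$. Let $C_I$ indicate that the whole context of $I$ is correct. Then
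$$C_{I_b}=C_I\,X_{\mathrm{In}(I),b}.$$

A register is *local to $I$* if it belongs to the stack In or Out of $I$ or of a child of $I$. Fewer than $B^3$ registers are local to $I$.

We write $f\sqsubseteq g$ if $g-f$ is a nonnegative combination of functions $C_I\phi$, where $I$ is any interval and $\phi$ is elementary of degree at most $d$ on registers local to $I$. The cost is again the sum of the coefficients. Multiplying by $C_I$ turns an inequality $\preceq$ of degree at most $d$ on registers local to $I$ into an inequality $\sqsubseteq$.

Put $\delta_m=(5D)^mBD\zeta$. Since $\log(5D)^w=O(p^4\log^2p)$, (4.3) gives $B\delta_m\le1$ for $m\le w$.

**Lemma 4.4** *If $I$ has length $B^m$, then*
$$C_I\,G_{\mathrm{Out}(I)}\sqsubseteq(1+\delta_m)\,C_I\,G_{\mathrm{In}(I)}$$
*at cost at most $(7B)^mB^2$.*

Proof: For $m=0$ this follows from Lemma 4.3 d). Let $m\ge1$, $I=[t,t']$ and $\delta=\delta_{m-1}$. Put $S_b=\mathrm{In}(I)\cup\{t+bB^{m-1}\}$ for $0\le b\le B$. Then
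$$S_0=\mathrm{In}(I),\quad \mathrm{In}(I_b)=S_b,\quad \mathrm{Out}(I_b)=S_{b+1},\quad \mathrm{Out}(I)\subseteq S_B.$$
Abbreviate $G_b=G_{S_b}$, $F_b=F_{S_b}$, $X_b=X_{S_0,b}$ and $N_b=G_b-G_0$. Expanding both sides verifies the identity
$$\begin{aligned}&(1+\delta)N_b+\delta X_bG_0+(1+\delta)(1-X_b)F_b-N_{b+1}\\&\qquad=X_b\big[(1+\delta)G_b-G_{b+1}\big]+(1-X_b)(F_{b+1}+\delta F_0).\end{aligned}$$

Multiply it by $C_I$. The first term on the right is then $\sqsupseteq0$ by the induction hypothesis for $I_b$. The second is $\sqsupseteq0$ at cost at most 2. Since $S_0\subseteq S_b$, Lemma 4.3 c) bounds $(1-X_b)F_b$, and we obtain
$$C_IN_{b+1}\sqsubseteq C_I\big[(1+\delta)N_b+\delta X_bG_0+2D\zeta G_0\big].$$

Multiply this by $(1+\delta)^{B-1-b}\le3$ and sum over $b$. Using $N_0=0$, Lemma 4.3 b) and $BD\zeta\le\delta$, we get
$$C_IN_B\sqsubseteq C_I\big[3\delta B\,Y_{S_0}G_0+6BD\zeta G_0\big]\sqsubseteq4D\delta\,C_IG_0 .$$
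Note that the $B$ children have increased the excess $\delta$ by a factor $O(D)$ only.

By Lemma 4.3 d), $G_{\mathrm{Out}(I)}\preceq(1+D\zeta)G_B$. Also $(1+D\zeta)(1+4D\delta)\le1+5D\delta=1+\delta_m$. This proves the inequality.

If $W$ bounds the cost for each child, the total cost is at most $6BW+O(BD)$. With $W=(7B)^{m-1}B^2$, this is at most $7BW$. ■

A *view* is the union of the context of an interval with a set of at most $d$ registers local to that interval. For an assignment $\alpha$ to a view $U$, let $1_\alpha$ be the indicator of the set of points of $\Omega$ that extend $\alpha$. Call $\alpha$ *forbidden* if it violates a rule contained in $U$. Let $E_{\rm out}$ indicate that the wire $z_{T,1}$ is wrong.

**Corollary 4.5** *The function $-E_{\rm out}$ is a nonnegative combination of functions $1_\alpha$, and of functions $-1_\alpha$ with $\alpha$ forbidden. The coefficients sum to at most $TB^{d+3}$.*

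Proof: Apply Lemma 4.4 to the root, and use Lemma 4.3 a) twice:
$$E_{\rm out}\sqsubseteq2G_{\{T\}}\sqsubseteq4G_{\{0\}}\sqsubseteq4\lambda3^wE_{\{0\}}\sqsubseteq0 .$$
The last step holds because $-E_g$ is elementary for each input wire $g$. The total cost is at most $2\cdot7^wTB^2+O(D)\le TB^3$.

Each function $C_I\phi$ is a combination of at most $B^d$ indicators $1_\alpha$ of one view, with coefficients in $[-1,1]$. A coefficient is negative only if $\alpha$ is forbidden. ■

## 5 Hard Problems and Complexity

### 5.1 Two families of problems

**Lemma 5.1** *Let $\theta\sqrt n\ge TB^{3d}$. There is a centered LCP of size $n$ with*
$$M=\begin{bmatrix}0&-A^T\\A&0\end{bmatrix}$$
*for which no equivariant method of arity at most $\sqrt k$ computes a $\theta$-update in $T/k^3$ rounds.*

Proof: *The problem.* There are at most $N=2TB^{3d}$ views, and each has at most $TB^d$ assignments. The primal variables are a scalar $\xi$ and a pair $u_{\chi,0},u_{\chi,1}$ for each nonzero $\mathbb F_2$-linear form $\chi$ on $\Omega$ that depends only on some view. The characters $(-1)^\chi$ are linearly independent. So the primal variables define a linear functional $\Lambda$ on their span by
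$$\Lambda(1)=1-\xi,\qquad \Lambda\big((-1)^\chi\big)=u_{\chi,0}-u_{\chi,1}.$$

Put $\sigma=\lceil5TB^{d+3}/\theta\rceil$. For each view and each assignment $\alpha$ to it, introduce two constraints:
$$\xi+\sigma\Lambda(1_\alpha)\ge0,\qquad \xi-\sigma\,[\alpha\text{ forbidden}]\,\Lambda(1_\alpha)\ge0. \tag{5.1}$$
Let $n_0\le5NTB^d$ be the number of variables and constraints so far. The hypothesis on $n$ gives
$$2n_0+\sigma N\le32\,T^2B^{4d+3}/\theta\le\theta n/2. \tag{5.2}$$
Add $n-n_0$ copies of the constraint $\xi\ge0$.

Let $A$ be the coefficient matrix of all constraints, form $M^a$ from $A$ as in the statement, and put $q=e-M^ae$. When all primal variables equal 1, we have $\Lambda=0$ and every left-hand side equals 1. So the left-hand sides are exactly the components of $s$ that are paired with the dual variables.

*A $\theta$-update reveals the output.* Let $P$ be the sum of the primal variables and of all left-hand sides. Consider the primal point with $\xi=0$ and $u_{\chi,b}=[\chi(\omega^a)=b]$. Its functional $\Lambda$ is evaluation at $\omega^a$. So this point is feasible, and its value of $P$ is $P^*\le n_0+\sigma N$.

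Skew-symmetry gives $(x-e)^T(s-e)=0$, that is, $x^Ts=e^Tx+e^Ts-n$. Replacing the primal part of a feasible $x$ by the point above preserves feasibility and changes the gap by $P^*-P$. As the new gap is nonnegative, every $\theta$-update satisfies
$$(1-\theta)n\ge x^Ts\ge P-P^*\ge(n-n_0)\xi-n_0-\sigma N .$$
By (5.2), $\xi\le1-\theta/2$, and so $\Lambda(1)\ge\theta/2$. By (5.1) and Corollary 4.5,
$$\Lambda(E_{\rm out})\le TB^{d+3}/\sigma\le\theta/5 .$$
Let $\chi_0$ be the value of the wire $z_{T,1}$. Then
$$(-1)^{z_{T,1}(a)}\,(u_{\chi_0,0}-u_{\chi_0,1})=\Lambda(1)-2\Lambda(E_{\rm out})>0. \tag{5.3}$$

*The family is covariant.* Let $\pi_v$ send $u_{\chi,b}$ to $u_{\chi,\,b+\chi(\omega^v)}$. Let it send the two constraints of an assignment $\alpha$ to a view $U$ to those of $\alpha+\omega^v|_U$. Let it fix all other indices.

The coefficient of $u_{\chi,b}$ in $\Lambda(1_\alpha)$ is zero unless $\chi$ depends only on $U$. In that case it is $(-1)^{\chi(\alpha)+b}$ divided by the number of assignments to $U$. This is unchanged by $\pi_v$, and so is the coefficient of $\xi$. Moreover, $\alpha$ is forbidden for the input $a$ exactly when $\alpha+\omega^v|_U$ is forbidden for $a+v$. This proves (F1).

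Fix a basis of $\mathbb F$ over $\mathbb F_2$. At $\omega^a$, each bit of a register of a stack $S$ is a linear form in the wires of $S$, with coefficients that do not depend on the program. Split this form by time into at most $w+1$ probes. A wire $z_{t,i}$ gives one probe, of time $t$. Altogether we get at most $T^2$ probes. Choose the program by Lemma 3.2 so that it separates them.

The list of a constraint consists of the probes of its view. The list of $u_{\chi,b}$ consists of the probes of the registers on which $\chi$ depends. All other lists are empty. A list has at most $(w+d)\cdot wp\cdot(w+1)\le p^8$ members, and (F2) holds. The input enters a constraint only through the rules for the input wires in its view, so (F3) holds.

The indices of $u_{\chi_0,0}$ and $u_{\chi_0,1}$ are late. Now (5.3) and Corollary 3.5 complete the proof. ■

**Lemma 5.2** *Let $\theta\min\{n,\sqrt\kappa\}\ge16T$. There is a centered LCP of size $n$ with a unit lower triangular $P_*(\kappa)$ matrix for which no equivariant method of arity at most $\sqrt k$ computes a $\theta$-update in $T/k^3$ rounds.*

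Proof: *The problem.* Let $\epsilon_g$ be the $g$-th unit vector of $\mathbb F_2^k$. Choose a program that separates the $(T+1)k$ probes $(t,\epsilon_g)$. For each step $t$ that is not an identity, introduce four variables $x_{t\alpha\beta}$, $\alpha,\beta\in\mathbb F_2$. Their number is $n_1\le4T\le\theta n/4$. Call the other $n-n_1$ variables $\xi_l$, and give $\xi_l$ the slack $\xi_l$.

Let $K$ be a power of two with $5\sqrt{T/n}\le\theta K\le10\sqrt{T/n}$. We define affine functions $y_{t,g}$ of the variables, starting from
$$y_{0,g}=(-1)^{a_g}K\sum_l(1-\xi_l).$$
If step $t$ adds coordinate $g'$ to coordinate $g$, put
$$s_{t\alpha\beta}=x_{t\alpha\beta}-(-1)^\alpha y_{t-1,g}-(-1)^\beta y_{t-1,g'},\qquad y_{t,g}=\tfrac12\sum_{\alpha,\beta}(-1)^{\alpha+\beta}x_{t\alpha\beta}.$$
For every coordinate $g$ that step $t$ leaves unchanged, put $y_{t,g}=y_{t-1,g}$.

The resulting matrix $M^a$ is unit lower triangular. At $x=e$ all $y_{t,g}$ vanish and $s=e$, so the problem is centered.

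*The handicap.* Let $\Delta x$ be arbitrary, and let $\Delta s$ and $\Delta y$ be the induced changes. Put $b_i=\sqrt{(\Delta x_i\Delta s_i)_+}$ and
$$\sigma_+=\sum_ib_i^2,\qquad \sigma_-=\sum_i(-\Delta x_i\Delta s_i)_+ .$$
For real numbers $u,v$, the distance from $u$ to the segment between $0$ and $u-v$ is at most $\sqrt{(uv)_+}$. Also $-uv\le(u-v)^2/4$.

At a step $t$, write $Y=\Delta y_{t-1,g}$ and $Y'=\Delta y_{t-1,g'}$. The first fact gives
$$|\Delta x_{t00}+\Delta x_{t11}|\le|Y+Y'|+b_{t00}+b_{t11},$$
$$|\Delta x_{t01}+\Delta x_{t10}|\le|Y-Y'|+b_{t01}+b_{t10}.$$
Therefore $|\Delta y_{t,g}|\le\max\{|Y|,|Y'|\}+\frac12\sum_{\alpha,\beta}b_{t\alpha\beta}$. Since $|\Delta y_{0,g}|\le K\sqrt{n\sigma_+}$, induction and the Cauchy–Schwarz inequality give
$$|\Delta y_{t,g}|\le(K\sqrt n+\sqrt T)\sqrt{\sigma_+}\le11\sqrt{T\sigma_+}/\theta$$
for all $t$ and $g$. By the second fact, step $t$ contributes at most $Y^2+Y'^2$ to $\sigma_-$, and the variables $\xi_l$ contribute nothing. Hence
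$$\sigma_-\le242\,T^2\theta^{-2}\sigma_+\le4\kappa\,\sigma_+,$$
and $M^a$ is a $P_*(\kappa)$ matrix.

*A $\theta$-update reveals the output.* From $\sum_l\xi_l^2\le(1-\theta)n$ we get $\sum_l\xi_l\le(1-\theta/2)n$. Thus
$$Y_0:=K\sum_l(1-\xi_l)\ge K\theta n/4>\sqrt{Tn}.$$
For $x_i,s_i\ge0$ we have $|x_i-(x_i-s_i)_+|\le\sqrt{x_is_i}$. So at each step $y_{t,g}$ differs from $\Gamma(y_{t-1,g},y_{t-1,g'})$ by at most $\frac12\sum_{\alpha,\beta}\sqrt{x_{t\alpha\beta}s_{t\alpha\beta}}$, where
$$\Gamma(y,y')=\tfrac12\big(|y+y'|-|y-y'|\big).$$
The function $\Gamma$ is 1-Lipschitz in the maximum norm, and it multiplies signs on $\{\pm Y_0\}^2$. It follows that
$$\big|y_{T,1}-(-1)^{z_{T,1}(a)}Y_0\big|\le\tfrac12\sqrt{n_1\,x^Ts}\le\sqrt{Tn}<Y_0 .$$
So the four variables $x_{T\alpha\beta}$ determine the output.

*The family is covariant.* Let $\pi_v$ fix each $\xi_l$ and send $(t,\alpha,\beta)$ to
$$\big(t,\ \alpha+z_{t-1,g}(v),\ \beta+z_{t-1,g'}(v)\big).$$
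Permuting the variables in this way and replacing $a$ by $a+v$ multiplies each $y_{t,g}$ by $(-1)^{z_{t,g}(v)}$. So the slacks are permuted in the same way, which is (F1).

Give $\xi_l$ the empty list, and give $(t,\alpha,\beta)$ the probes $(t-1,\epsilon_g)$ and $(t-1,\epsilon_{g'})$. Add $(0,\epsilon_g)$ if no step before $t$ has changed coordinate $g$, and do the same for $g'$. Then (F2) and (F3) hold.

For $t=T$ nothing is added, since by separation a nonzero form of time $T-1$ cannot equal a form of time 0. So the indices $(T,\alpha,\beta)$ are late, and Corollary 3.5 applies. ■

### 5.2 Iteration complexity

**Theorem 5.3** *There are absolute constants $C_0$ and $Z_0$ with the following property. Let $n$ be a positive integer, $0<\theta<1$, $\kappa\ge0$, and*
$$\ell(Z)=Z\cdot2^{-C_0(\log Z)^{9/10}} .$$

*a) If $Z=\theta\sqrt n\ge Z_0$, there is a centered LO problem, written as a skew-symmetric LCP of size $n$, for which no equivariant method of arity at most $\log Z$ computes a $\theta$-update within $\ell(Z)$ rounds.*

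*b) If $Z=\theta\min\{n,\sqrt\kappa\}\ge Z_0$, the same holds for a centered LCP of size $n$ with a unit lower triangular $P_*(\kappa)$ matrix.*

*In both cases the data are rational numbers of $O(\log n)$ bits.*

Proof: In case a), take the largest $p$ with $TB^{3d}\le Z$. In case b), take the largest $p$ with $16T\le Z$. In both cases
$$\log Z=p^5+O(p^{9/2}).$$
Hence $\log Z\le\sqrt k$ and $T/k^3\ge\ell(Z)$, if $Z_0$ and $C_0$ are large enough. Now apply Lemmas 5.1 and 5.2. The entries in both constructions are bounded by a polynomial in $n$, and their denominators are powers of two not exceeding $2n$. ■

**Corollary 5.4** *Consider equivariant methods of a fixed arity.*

*a) For $\theta\le\frac12$ and $\theta\sqrt n\ge Z_0$, the optimal worst-case number of rounds for a $\theta$-update on centered LO problems lies between $\ell(\theta\sqrt n)$ and $O(\theta\sqrt n\log n)$. The same holds for centered monotone LCPs.*

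*b) Suppose that a method uses $n^{o(1)}$ rounds per iteration and halves the gap of every centered $P_*(\kappa)$ problem in $O(n^\alpha(1+\kappa)^\beta)$ iterations, with a constant independent of $n$ and $\kappa$. Then $\alpha\ge\frac12$ and $\alpha+2\beta\ge1$.*

Proof: a) The small update method [18] reduces the path parameter $\mu$ by a factor $1-\Omega(1/\sqrt n)$ per iteration and keeps $\|xs-\mu e\|\le\mu$. So it gives a $\theta$-update in $O(1+\theta\sqrt n)$ iterations, each of $O(\log n)$ rounds by Lemma 2.3. The lower bound is Theorem 5.3 a).

b) Apply Theorem 5.3 with $\theta=\frac12$, using part a) for $\kappa=0$ and part b) for $\kappa=n^2$. ■

We return to the algorithm of [4], with threshold $\tau=O(n)$ and accuracy $\varepsilon=1$. By Lemma 3.3 of [4], it stops with $x^Ts=O(1)$, so it must in particular halve the gap. By Remark 2.4 and Theorem 5.3, it needs $n^{1/2-o(1)}$ inner iterations on some LO problems. On some $P_*(n^2)$ problems it needs $n^{1-o(1)}$ inner iterations. Thus the stated bound has the optimal exponent when $\kappa$ is fixed, and it cannot hold uniformly in $\kappa$. No other kernel function or equivariant step size rule changes either conclusion, provided that the algorithm halves the gap.

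**Remark 5.5**
Theorem 5.3 is asymptotic, and its constants are very large. It does not determine the joint dependence on $n$ and $\kappa$, where a gap to the upper bounds of [21] remains. It also concerns a single update, and so it does not show that the factor $\log\frac n\varepsilon$ is necessary.
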